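\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\textbf{Static Gain Synthesis with Periodic Scenario Trees: Exact Worst-Case Conservatism and the Limit of the Substitution $L=KG$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a periodic scenario tree can improve the convex synthesis of a static state feedback gain. The systems are discrete-time and linear, with $n\geq2$ states and arbitrarily time-varying polytopic uncertainty with any number of vertices. Conservatism is measured by the worst-case ratio between the certified decay rate and the best decay rate of a static gain. For quadratic stabilization this ratio is $\sqrt n$. We find it exactly, for every period, for the static scenario tree criterion of Abdelsalam, Subramanian and Engell. It equals $\sqrt{(n+\sqrt n)/2}$ for period two and tends to $\sqrt{(n+1)/2}$. On no system and for no period does that criterion improve the quadratic rate by more than the factor $\sqrt{2n/(n+1)}$. We then show that explicit scalar weights, which add no variables or inequalities, lower the limiting ratio to $(1+\sqrt n)/2$. Finally, we prove that no criterion which is convex in the usual variables $G$ and $A_iG+B_iL$, and independent of how the vertices are listed, has a smaller ratio.
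\end{abstract}

\section{Introduction}
A static gain is the simplest robust controller for an uncertain linear system, but the search for the best one is not a convex problem. The standard remedy is a common quadratic Lyapunov function, for which a change of variables gives Linear Matrix Inequalities (LMIs) \cite{Boyd}. It was shown in \cite{AndoShih,BNT} that such a function overestimates the decay rate by at most the factor $\sqrt n$, where $n$ is the number of states. In \cite{dOBG}, a slack matrix $G$ was introduced that separates the Lyapunov matrix from the dynamics. With the substitution $L=KG$, one gain $K$ can then be combined with many Lyapunov matrices. In \cite{DB}, slack matrices were applied to time-varying uncertainty.

For stability analysis, Lyapunov matrices placed on the nodes of a path-complete graph approximate the decay rate arbitrarily well \cite{AJPR}. Such graphs were used for synthesis in \cite{DellaRossa}, and in \cite{ALDG} a hierarchy of trees was proven to be necessary and sufficient for stabilizability. The resulting controllers are piecewise linear or have memory. In \cite{ASE}, two criteria were derived from periodic scenario trees. One has a gain at each node, and is non-conservative for its class of controllers when the period is large. The other \cite[Theorem 1]{ASE} has a single slack matrix and returns a static gain. It was only shown to be sufficient, and its advantage was demonstrated on examples.

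The size of this static criterion grows exponentially with the period. It is therefore natural to ask: \emph{how much conservatism does the tree remove when the gain is static, and could another convex criterion in the same variables remove more?}

\subsection{Contributions}
The \emph{ratio} of a criterion is the largest factor by which its certified rate can exceed the best rate of a static gain. The worst case is taken over all systems with $n\geq2$ states and any number of vertices.
\begin{itemize}
\item[1.] For every period and every choice of scalar stage weights, one scalar problem gives both the exact ratio of the tree and its largest improvement over quadratic stabilization (Theorem \ref{thm:main}).
\item[2.] The static criterion of \cite{ASE} never improves the quadratic rate by more than the factor $\sqrt{2n/(n+1)}$, and its ratio tends to $\sqrt{(n+1)/2}$ (Corollary \ref{cor:plain}).
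\item[3.] The weights that minimize the ratio are found in closed form. For period $N\geq 2$ they give a ratio below $2^{1/N}(1+\sqrt n)/2$ (Corollary \ref{cor:weights}).
\item[4.] With a single slack matrix, no path-complete graph improves the quadratic rate by more than the sharp factor $2\sqrt n/(1+\sqrt n)$ (Theorem \ref{thm:graph}).
\item[5.] Every convex criterion in the sense of Definition \ref{def:crit} has a ratio of at least $(1+\sqrt n)/2$ (Theorem \ref{thm:barrier}). Weighted trees are therefore asymptotically optimal in this class.
\end{itemize}
Appendix \ref{app:proofs} contains the proofs. They rely on two lemmas that are established in Appendix \ref{app:aux}.

\subsection{Progress Over Existing Results}
To our knowledge, $\sqrt n$ was the best guarantee depending only on $n$ for the convex synthesis of a static gain. The better guarantees in \cite{AJPR,BN} concern analysis, and their conditions are not jointly convex in the certificate and a common gain. The exactness results in \cite{ALDG} and \cite[Theorem 2]{ASE} need a separate gain at each node. The results here improve $\sqrt n$ for every $n\geq2$ and identify the best constant that the substitution $L=KG$ allows. For systems with a small number $n_d$ of vertices, the factor $\sqrt{n_d}$ of \cite{BN} can be smaller than our constants. The worst case for fixed $n_d$ is not studied here.

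Obstructions to convexification were recently studied in \cite{Lee}. That work asks when a structural constraint on the gain stays convex under the substitution, and when the whole solution set of a problem has an LMI description. Theorem \ref{thm:barrier} instead quantifies the loss of convex sufficient conditions.

Several ingredients are classical. As in \cite{AndoShih,BNT}, our upper bound starts from John's ellipsoid. For one vertex and $G=I/2$, the slack inequality is a strict form of Ando's description of the numerical radius \cite{Ando}. Theorem \ref{thm:graph} is thus related to the fact that the norm of a matrix is at most twice its numerical radius. The test vectors in the proof of Theorem \ref{thm:barrier} are the extremal vectors of the known inequality $\|x\|_1\|x\|_\infty\leq\frac{1+\sqrt n}{2}\|x\|^2$.

\subsection{Notations}
All matrices are real, and inequalities between symmetric matrices refer to the semidefinite order. The Euclidean norm is $\|\cdot\|$, the dual of a norm $\nu$ is $\nu^*$, and $e_k$ is the $k$th unit vector. The convex hull is $Co(\cdot)$. For $\Gamma=\{1,\dots,n_d\}$, the set of words of length $t$ is $\Gamma^t$. The empty word is $\emptyset$, and $vi$ is the word $v$ followed by the letter $i$. Throughout, $n\geq2$ and
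\begin{equation*}
h=\frac{2\sqrt n}{1+\sqrt n}\in(1,2).
\end{equation*}

\subsection{System Description and Preliminaries}
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=A(t)x_t+B(t)u_t,\qquad (A(t),B(t))\in Co(\{(A_i,B_i),\ i\in\Gamma\}),
\end{equation}
where $x_t\in\mathbb{R}^n$ and the pair $(A(t),B(t))$ is unknown and may change at every step. The control law $u_t=Kx_t$ gives the closed-loop vertices $\F_K=\{A_i+B_iK,\ i\in\Gamma\}$.

\begin{definition}
The decay rate (joint spectral radius) and the quadratic rate of a finite family $\F=\{F_i,\ i\in\Gamma\}$ are
\begin{equation*}
\rho(\F)=\lim_{t\to\infty}\max_{i_1,\dots,i_t}\|F_{i_t}\cdots F_{i_1}\|^{1/t},\qquad
\rho_q(\F)=\inf\{\gamma>0\mid \exists Q>0:\ F_iQF_i^T<\gamma^2Q\ \ \forall i\in\Gamma\}.
\end{equation*}
For the system \eqref{eq:sys}, let $\rho^*=\inf_K\rho(\F_K)$ and $\rho_q^*=\inf_K\rho_q(\F_K)$.
\end{definition}

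We use the following standard facts \cite{Jungers}. The closed loop is robustly exponentially stable if and only if $\rho(\F_K)<1$. The rate $\rho$ is unchanged by similarity, by transposition and by taking the convex hull. It is the infimum, over all norms on $\mathbb{R}^n$, of the largest induced norm of the $F_i$. We also use John's theorem \cite{John}: for every norm $\nu$ on $\mathbb{R}^n$ there are linear coordinates in which $\nu(x)\leq\|x\|\leq\sqrt n\,\nu(x)$ for all $x$.

\section{Static Controller Synthesis with Scenario Trees}
Fix a period $N\geq1$ and weights $w=(w_0,\dots,w_{N-1})$, by which we mean positive numbers whose product is one. The nodes at stage $t$ of the tree are the words $v\in\Gamma^t$. Each node carries a symmetric matrix $S_v$, and the period is closed by setting $S_v=S_\emptyset$ for all $v\in\Gamma^N$. For $\gamma>0$, consider
\begin{equation}\label{eq:tree}
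\begin{pmatrix} G+G^T-S_v & Y_i^T\\ Y_i & \gamma^2w_t^2S_{vi}\end{pmatrix}>0,\qquad \forall t\in\{0,\dots,N-1\},\ v\in\Gamma^t,\ i\in\Gamma.
\end{equation}
With $Y_i=A_iG+B_iL$, these are LMIs in $G$, $L$ and the $S_v$. For $\gamma=1$ and $w=(1,\dots,1)$ they are the LMIs of \cite[Theorem 1]{ASE}. The stability argument given there is not affected by the weights.

\begin{lemma}\label{lem:sound}
If \eqref{eq:tree} holds, then $G$ is invertible and $\rho(\{Y_iG^{-1},\ i\in\Gamma\})<\gamma$. In particular, if $Y_i=A_iG+B_iL$, then the gain $K=LG^{-1}$ satisfies $\rho(\F_K)<\gamma$.
\end{lemma}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

\begin{definition}
The tree rate $\tau_w(\F)$ is the infimum of all $\gamma>0$ for which \eqref{eq:tree} is feasible with $Y_i=F_iG$. For the system \eqref{eq:sys}, let $\tau_w^*=\inf_K\tau_w(\F_K)$.
\end{definition}
Thus $\tau_w^*$ is the value obtained from the synthesis LMIs by bisection on $\gamma$.

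\medskip\noindent
\textbf{Main Idea:} The slack matrix imposes the same upper bound $S_v<G+G^T$ at every node. We summarize each stage by one number $s_t\in(0,1)$ that measures how much of this bound is used. Duality shows that every solution of \eqref{eq:tree} obeys a scalar recursion in these numbers. Conversely, John's ellipsoid turns every solution of the same recursion into a solution of \eqref{eq:tree}.

\subsection{A Sharp Two-Sided Bound}
For $s\in(0,1)$, define
\begin{equation*}
g_0(s)=1+\frac{s}{1-s},\qquad g_t(s)=g(s)=1+\frac{s}{n(1-s)}\quad (t\geq1).
\end{equation*}
The first stage differs from the others because it has only one node. With the convention $s_N=s_0$, define $\Theta(w)>0$ by
\begin{equation}\label{eq:Theta}
\Theta(w)^2=\sup_{s_0,\dots,s_{N-1}\in(0,1)}\ \min_{0\leq t\leq N-1}\ \frac{4w_t^2s_{t+1}}{g_t(s_t)}.
\end{equation}

\begin{theorem}\label{thm:main}
For every period $N$, all weights $w$ and every finite family $\F$ of $n\times n$ matrices,
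\begin{equation}\label{eq:main}
\frac{\rho_q(\F)}{\Theta(w)}\ \leq\ \tau_w(\F)\ \leq\ \frac{\sqrt n\,\rho(\F)}{\Theta(w)}.
\end{equation}
The same inequalities hold for $\rho_q^*$, $\tau_w^*$ and $\rho^*$. For every $n\geq 2$ there is a system with $\rho^*>0$ for which both are equalities, for all $N$ and $w$.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

Hence the ratio of the tree is exactly $\sqrt n/\Theta(w)$, and its largest improvement over quadratic stabilization is exactly $\Theta(w)$. Equality holds for any system that attains the classical factor $\sqrt n$, such as the following one.

\begin{Example}\label{ex:extremal}
Let $\alpha>0$, let $B_i=B$ be any fixed matrix, and let the $A_i$ be the matrices $\alpha e_k\sigma^T$ with $k\in\{1,\dots,n\}$ and $\sigma\in\{-1,1\}^n$.

Consider first $K=0$. Each vertex has induced $\ell^1$ norm $\alpha$ and an eigenvalue $\pm\alpha$, so $\rho(\F_0)=\alpha$. The inequality $A_iQA_i^T<\gamma^2Q$ is equivalent to $\alpha^2(\sigma^TQ\sigma)(e_k^TQ^{-1}e_k)<\gamma^2$. Averaging over $k$ and $\sigma$ gives $\gamma^2>\alpha^2\tr (Q)\tr (Q^{-1})/n\geq\alpha^2n$. The choice $Q=I$ is feasible for every $\gamma>\alpha\sqrt n$, so $\rho_q(\F_0)=\alpha\sqrt n$.

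The vertices come in pairs $\pm A_i$, and $2A_i=(A_i+BK)-(-A_i+BK)$. Hence no gain lowers the largest induced norm of the vertices, whichever norm is used. It follows that $\rho^*=\alpha$ and $\rho_q^*=\alpha\sqrt n$.
\end{Example}

\subsection{Trees Without Weights}
Let $\Theta_N$ be the value of \eqref{eq:Theta} for $w=(1,\dots,1)$, which is the case treated in \cite{ASE}.

\begin{corollary}\label{cor:plain}
We have $\Theta_1=1$, $\Theta_2=\sqrt h$, and
\begin{equation*}
\sup_{N\geq1}\Theta_N=\lim_{N\to\infty}\Theta_N=\sqrt{\frac{2n}{n+1}}.
\end{equation*}
Consequently, the following hold for the LMIs of \cite[Theorem 1]{ASE}:
\begin{itemize}
\item[A.] If $\rho^*<\sqrt{2/(n+\sqrt n)}$, they are feasible for $N=2$.
\item[B.] If $\rho^*<\sqrt{2/(n+1)}$, they are feasible for all sufficiently large $N$.
\item[C.] If $\rho_q^*>\sqrt{2n/(n+1)}$, they are infeasible for every $N$.
\end{itemize}
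None of the three constants can be improved.
\end{corollary}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

\begin{remark}
The examples in \cite{ASE} have $n=2$. In that dimension, period two improves the quadratic rate by at most the factor $1.083$, and no period improves it by more than $1.155$. Part C also applies to the periodic invariant ellipsoids of \cite[Theorem 3]{ASE}, whose conditions contain the same LMIs.
\end{remark}

\subsection{Trees with Optimal Weights}
Part of the loss in Corollary \ref{cor:plain} occurs where the tree returns to its root, and a longer period does not dilute it. The weights spread this loss over the period.

\begin{corollary}\label{cor:weights}
Let $N\geq2$. All weights satisfy $\Theta(w)\leq h^{1-1/N}$, and equality holds for
\begin{equation}\label{eq:weights}
w_0=w_{N-1}=h^{1/2-1/N},\qquad w_t=h^{-1/N}\quad(1\leq t\leq N-2).
\end{equation}
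With these weights, every system \eqref{eq:sys} satisfies
\begin{equation*}
\rho^*\leq\tau_w^*\leq h^{1/N}\,\frac{1+\sqrt n}{2}\,\rho^*.
\end{equation*}
\end{corollary}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

The weights \eqref{eq:weights} optimize the worst case, and need not be the best ones for a given system. Table \ref{tab} lists some values of the ratio.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|cc}
 & \multicolumn{3}{c|}{Without weights} & \multicolumn{2}{c}{Weights \eqref{eq:weights}}\\
$n$ & $N=1$ & $N=2$ & $N\to\infty$ & $N=4$ & $N\to\infty$\\ \hline
2 & 1.414 & 1.307 & 1.225 & 1.256 & 1.207\\
9 & 3 & 2.449 & 2.236 & 2.213 & 2\\
100 & 10 & 7.416 & 7.106 & 6.387 & 5.5
\end{tabular}
\caption{The ratio $\sqrt n/\Theta(w)$. The column $N=1$ is also the ratio of quadratic stabilization.}
\label{tab}
\end{table}

\begin{Example}
Take Example \ref{ex:extremal} with $n=9$ and $\alpha=0.45$. Without weights, $\tau_w^*\geq0.45\sqrt5>1$ for every period, so the criterion never returns a stabilizing gain. With $N=4$ and the weights \eqref{eq:weights}, $\tau_w^*=0.9\cdot1.5^{1/4}<1$, so it returns one.
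\end{Example}

\section{Limits of Convex Synthesis}
We now ask whether something other than a tree could make better use of the substitution $L=KG$.

\subsection{Other Graphs with a Single Slack Matrix}
Consider a finite directed graph whose edges $(a,i,b)$ lead from a node $a$ to a node $b$ and carry a label $i\in\Gamma$. It is path-complete if every word labels some path \cite{AJPR}. The unweighted tree is one example. Another has the node set $\Gamma$ and the edges $(i,i,j)$, and gives the condition of \cite{DB} with a constant slack matrix.

\begin{theorem}\label{thm:graph}
Suppose that there are a matrix $G$ and matrices $S_a>0$ on the nodes of a path-complete graph such that
\begin{equation}\label{eq:graph}
\begin{pmatrix} G+G^T-S_a & G^TF_i^T\\ F_iG & \gamma^2S_b\end{pmatrix}>0\qquad\text{for every edge }(a,i,b),
\end{equation}
where $\gamma>0$. Then $\rho_q(\F)\leq h\gamma$. For every $n\geq2$, $h$ is the smallest constant that is valid for all families and graphs.
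\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

\subsection{Arbitrary Convex Criteria}
The next definition keeps only the convexity of \eqref{eq:tree}. It does not refer to Lyapunov functions or LMIs, and it allows criteria that depend on the state coordinates.

\begin{definition}\label{def:crit}
A convex criterion in dimension $n$ is a set $\mathcal{C}$ of tuples $(G,Y_1,\dots,Y_{n_d})$ of $n\times n$ matrices, with $n_d\geq1$ arbitrary, such that:
\begin{itemize}
\item[A.] Membership in $\mathcal{C}$ depends only on $G$ and the set $\{Y_1,\dots,Y_{n_d}\}$.
\item[B.] For each $n_d$, the corresponding tuples in $\mathcal{C}$ form a convex set.
\item[C.] For each tuple in $\mathcal{C}$, $G$ is invertible and $\rho(\{Y_iG^{-1},\ i\in\Gamma\})<1$.
\end{itemize}
The criterion guarantees the ratio $\kappa>0$ if for every finite family with $\rho(\F)<1/\kappa$ there is a $G$ such that $(G,F_1G,\dots,F_{n_d}G)\in\mathcal{C}$.
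\end{definition}

Such a criterion is used for synthesis by setting $Y_i=(A_iG+B_iL)/\gamma$, which gives a convex problem in $(G,L)$. The tuples for which \eqref{eq:tree} is solvable with $\gamma=1$ form a convex criterion. Property A holds because a repeated vertex can be given copies of the same subtrees, B holds because \eqref{eq:tree} is an LMI, and C is Lemma \ref{lem:sound}.

\begin{theorem}\label{thm:barrier}
If a convex criterion in dimension $n\geq2$ guarantees the ratio $\kappa$, then
\begin{equation*}
\kappa\geq\frac{1+\sqrt n}{2}.
\end{equation*}
Conversely, every $\kappa>(1+\sqrt n)/2$ is guaranteed by the tree with the weights \eqref{eq:weights} and a sufficiently large period.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

\begin{remark}
Theorem \ref{thm:barrier} is not a statement about computational complexity. It does not cover iterative methods, searches over non-convex parameters, or criteria that use $A_i$ and $B_i$ other than through $A_iG+B_iL$. It shows that a better ratio requires leaving the class of Definition \ref{def:crit}.
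\end{remark}

\section{Conclusion}
The worst-case conservatism of static gain synthesis with periodic scenario trees was determined for every dimension $n\geq2$ and every period. The criterion of \cite{ASE} lowers the ratio $\sqrt n$ of quadratic stabilization towards $\sqrt{(n+1)/2}$ and no further. Fixed stage weights lower it towards $(1+\sqrt n)/2$, which no convex criterion in the sense of Definition \ref{def:crit} can improve. Two questions remain open: whether a finite set of LMIs for each $n_d$ attains this constant, and what the constants are when $n_d$ is fixed.

\appendix
\section{Proofs}\label{app:proofs}
The LMIs \eqref{eq:tree} imply $0<S_v<G+G^T$ for every node, so $G$ is invertible. Write $Y_i=F_iG$ and, for $S<G+G^T$,
\begin{equation}\label{eq:Phi}
\Phi(S)=G(G+G^T-S)^{-1}G^T.
\end{equation}
By the Schur complement, \eqref{eq:tree} is equivalent to
\begin{equation}\label{eq:ric}
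S_v<G+G^T,\qquad F_i\Phi(S_v)F_i^T<\gamma^2w_t^2S_{vi}.
\end{equation}
The map $\Phi$ preserves the semidefinite order. With $P=G+G^T-S$, expanding $(G-\theta P)P^{-1}(G-\theta P)^T\geq0$ gives
\begin{equation}\label{eq:tangent}
\Phi(S)\geq\theta(G+G^T)-\theta^2(G+G^T-S),\qquad\forall\theta\in\mathbb{R}.
\end{equation}
For invertible $T$, replacing $F_i$, $G$, $S_v$ by $TF_iT^{-1}$, $TGT^T$, $TS_vT^T$ preserves \eqref{eq:ric}. Hence $\tau_w$, like $\rho$ and $\rho_q$, does not depend on the coordinates, and any solution can be normalized so that $G+G^T=I$. The same observations apply to \eqref{eq:graph}.

We also use the convex function
\begin{equation}\label{eq:phi}
\varphi(s)=\frac{g(s)}{s}=\frac1s+\frac{1}{n(1-s)},\qquad \min_{0<s<1}\varphi(s)=\varphi(h/2)=\frac{4}{h^2}.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:sound}:}
\begin{proof}
Taking $\theta=1$ in \eqref{eq:tangent} gives $\Phi(S)\geq S$. Thus \eqref{eq:ric} implies $F_iS_vF_i^T<\gamma^2w_t^2S_{vi}$. We chain these inequalities along a branch and use $w_0\cdots w_{N-1}=1$. This gives $\Psi S_\emptyset\Psi^T<\gamma^{2N}S_\emptyset$ for each of the finitely many products $\Psi$ of length $N$. Hence $\rho(\F)<\gamma$.
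\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\begin{proof}
\textbf{Lower bound.} We may assume $r=\rho_q(\F)>0$. The strict LMIs $Q>0$, $r^2Q-F_iQF_i^T>0$ are infeasible, since a solution would remain one for a smaller $r$. By the theorem of alternatives for LMIs \cite{Boyd}, there are $X_0\geq0$ and $X_i\geq0$, $i\in\Gamma$, not all zero, such that
\begin{equation*}
\sum_{i\in\Gamma}F_i^TX_iF_i=r^2X+X_0,\qquad X=\sum_{i\in\Gamma}X_i.
\end{equation*}
If $X$ were zero, then all these matrices would be zero. We can therefore scale them so that $\tr X=1$. For $Z\geq0$ and symmetric $Q$, we then have
\begin{equation}\label{eq:dual}
F_iZF_i^T\leq Q\ \ \forall i\in\Gamma\quad\Longrightarrow\quad \tr(XQ)\geq\sum_{i\in\Gamma}\tr(X_iF_iZF_i^T)\geq r^2\tr(XZ).
\end{equation}
Let \eqref{eq:ric} hold with $G+G^T=I$, and let $X$ be constructed in these coordinates. For $0\leq t\leq N$, define
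\begin{equation*}
s_t=\inf\{\tr(XQ)\mid Q\geq S_v\ \ \forall v\in\Gamma^t\},\qquad m_t=\max_{v\in\Gamma^t}4\tr(X\Phi(S_v)).
\end{equation*}
Then $s_N=s_0$. Lemma \ref{lem:stage} gives $s_t\in(0,1)$ and $m_t\geq g_t(s_t)$ for $t\leq N-1$.

If $Q$ dominates all matrices of stage $t+1$, then $F_i\Phi(S_v)F_i^T\leq\gamma^2w_t^2Q$ for all $v\in\Gamma^t$ and $i\in\Gamma$. Apply \eqref{eq:dual}, take the maximum over $v$ and the infimum over $Q$. This yields
\begin{equation*}
4\gamma^2w_t^2s_{t+1}\geq r^2m_t\geq r^2g_t(s_t),\qquad 0\leq t\leq N-1.
\end{equation*}
By \eqref{eq:Theta}, $r\leq\gamma\,\Theta(w)$, which proves the lower bound.

\textbf{Upper bound.} Let $\varrho>\rho(\F)$ and $\gamma>\sqrt n\,\varrho/\Theta(w)$. Choose a norm $\nu$ with $\nu(F_i^Tx)\leq\varrho\,\nu(x)$ for all $i$ and $x$. By John's theorem, we may assume $\nu(x)\leq\|x\|\leq\sqrt n\,\nu(x)$. By \eqref{eq:Theta}, there are $s_t\in(0,1)$ with $s_N=s_0$, and $\delta>0$, such that
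\begin{equation*}
c_t+n\delta\leq s_{t+1},\qquad\text{where } c_t=\frac{n\varrho^2g_t(s_t)}{4\gamma^2w_t^2},\quad 0\leq t\leq N-1.
\end{equation*}
Take $G=I/2$, so that $4\Phi(S)=(I-S)^{-1}$. Define
\begin{equation}\label{eq:construct}
S_\emptyset=s_0I,\qquad S_{vi}=\frac{F_i\Phi(S_v)F_i^T}{\gamma^2w_t^2}+\delta I\quad(v\in\Gamma^t,\ t\leq N-2).
\end{equation}
We show by induction that, for $t\leq N-1$ and $v\in\Gamma^t$,
\begin{equation}\label{eq:induct}
0<S_v\leq s_tI,\qquad 4y^T\Phi(S_v)y\leq n\,g_t(s_t)\,\nu(y)^2\quad\forall y\in\mathbb{R}^n.
\end{equation}
For $t=0$ this holds because $4y^T\Phi(S_\emptyset)y=g_0(s_0)\|y\|^2$. Suppose that it holds at stage $t$. Taking $y=F_i^Tx$ gives
\begin{equation}\label{eq:step}
x^TF_i\Phi(S_v)F_i^Tx\leq\gamma^2w_t^2c_t\,\nu(x)^2.
\end{equation}
If $t\leq N-2$, it follows that $x^TS_{vi}x\leq(c_t+n\delta)\nu(x)^2\leq s_{t+1}\nu(x)^2$. In particular $0<S_{vi}\leq s_{t+1}I$, and so $(I-S_{vi})^{-1}\leq I+S_{vi}/(1-s_{t+1})$. Therefore
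\begin{equation*}
4y^T\Phi(S_{vi})y\leq\Big(n+\frac{s_{t+1}}{1-s_{t+1}}\Big)\nu(y)^2=n\,g(s_{t+1})\,\nu(y)^2,
\end{equation*}
which completes the induction.

The first inequality in \eqref{eq:ric} follows from \eqref{eq:induct}. The second holds for $t\leq N-2$ by \eqref{eq:construct}. For $t=N-1$ it follows from \eqref{eq:step}, since $c_{N-1}\nu(x)^2<s_0\|x\|^2$ for $x\neq0$. Hence $\tau_w(\F)\leq\gamma$, which proves the upper bound.

Taking the infimum over $K$ in \eqref{eq:main} gives the inequalities for the starred rates. In Example \ref{ex:extremal} we have $\rho_q^*=\sqrt n\,\rho^*$, so the two bounds coincide.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:plain}:}
\begin{proof}
We have $\Theta_1^2=\sup_s4s(1-s)=1$. The value of $\Theta_2$ is the case $N=2$ of Corollary \ref{cor:weights}, whose proof is independent of this one.

In general, $\Theta_N^2/4$ is the supremum of all $a>0$ for which
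\begin{equation}\label{eq:cycle}
s_{t+1}\geq a\,g_t(s_t),\qquad 0\leq t\leq N-1,\quad s_N=s_0,
\end{equation}
has a solution in $(0,1)^N$. Let $\bar s=n/(n+1)$ and $\bar a=\bar s/2$. Then $\varphi(1/2)=\varphi(\bar s)=1/\bar a$. By convexity, $\bar a g(s)\leq s$ on $[1/2,\bar s]$, and $\bar a g(s)\geq s$ outside $(1/2,\bar s)$. Also, $g$ is increasing and $g_0\geq g$.

Suppose that \eqref{eq:cycle} holds with $a>\bar a$. Then $s_{t+1}>s_t$ whenever $s_t\notin(1/2,\bar s)$. The predecessor of the smallest entry of the cycle must therefore lie in $(1/2,\bar s)$. Hence the smallest entry exceeds $\bar ag(1/2)=1/2$. In particular $s_0>1/2$, so $s_1\geq a/(1-s_0)>\bar s$. The largest entry then exceeds $\bar s$ and is followed by a larger one, which is impossible. Thus $\Theta_N^2\leq4\bar a=2n/(n+1)$.

Now let $0<a<\bar a$. Set $s_0=1/2$, $s_1=2a<\bar s$ and $s_{t+1}=ag(s_t)$ for $t\geq1$. For $t\geq1$, $s_t\in[1/2,\bar s]$ implies $s_{t+1}\leq(a/\bar a)s_t$, and $s_t\leq1/2$ implies $s_{t+1}\leq1/2$. Hence $ag(s_{N-1})\leq s_0$ for all large $N$, and the first $N$ terms solve \eqref{eq:cycle}. This proves the limit.

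The LMIs of \cite[Theorem 1]{ASE} are feasible if $\tau_w^*<1$ and infeasible if $\tau_w^*>1$, where $w=(1,\dots,1)$. Parts A to C thus follow from Theorem \ref{thm:main}. Their sharpness follows by varying $\alpha$ in Example \ref{ex:extremal}, where $\tau_w^*=\alpha\sqrt n/\Theta_N$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:weights}:}
\begin{proof}
By \eqref{eq:phi}, the product of the $N$ terms in the minimum in \eqref{eq:Theta} is
\begin{equation*}
4s_0(1-s_0)\prod_{t=1}^{N-1}\frac{4}{\varphi(s_t)}\leq h^{2(N-1)}.
\end{equation*}
The smallest term is therefore at most $h^{2-2/N}$. Now take $s_0=1/2$ and $s_t=h/2$ for $1\leq t\leq N-1$, so that $g_0(s_0)=2$ and $g(s_t)=2/h$. The terms equal $hw_t^2$ for $t\in\{0,N-1\}$ and $h^2w_t^2$ otherwise. With \eqref{eq:weights}, all of them equal $h^{2-2/N}$. The bounds on $\tau_w^*$ follow from Lemma \ref{lem:sound}, Theorem \ref{thm:main} and $\sqrt n/h=(1+\sqrt n)/2$.
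\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:graph}:}
\begin{proof}
Normalize $G+G^T=I$. There is $\lambda<1$ with $S_a\leq\lambda I$ for every node that has an outgoing edge. Choose $\delta>0$ such that $\delta I\leq S_a$ for every node and $\gamma^{-2}F_i\Phi(S_a)F_i^T+\delta I\leq S_b$ for every edge $(a,i,b)$. For words of any length, define
\begin{equation*}
Z_\emptyset=\delta I,\qquad Z_{vi}=\gamma^{-2}F_i\Phi(Z_v)F_i^T+\delta I.
\end{equation*}
We claim that $Z_v$ is well defined and that $Z_v\leq S_a$ whenever a path labelled $v$ ends at $a$. This holds for $v=\emptyset$. Suppose that it holds for $v$. Since $vi$ labels a path, one such node $a$ has an outgoing edge. Hence $Z_v\leq\lambda I$ and $Z_{vi}$ is well defined. The claim for $vi$ follows because $\Phi$ preserves the order.

Assume $r=\rho_q(\F)>0$ and take $X$ as in \eqref{eq:dual}. Let $s$ and $m$ be the numbers of Lemma \ref{lem:stage} for the set of all $Z_v$. Any $Q$ that dominates this set satisfies $F_i\Phi(Z_v)F_i^T\leq\gamma^2Q$ for all $i$ and $v$. By \eqref{eq:dual}, $4\gamma^2s\geq r^2m\geq r^2g(s)$. Then \eqref{eq:phi} gives $r\leq h\gamma$.

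For sharpness, take the family $\{e_k\sigma^T\}$ of Example \ref{ex:extremal}, for which $\rho_q=\sqrt n$. Use the nodes $1,\dots,n$, with an edge labelled $(k,\sigma)$ from every node $l$ to the node $k$. Let $G=I/2$ and $S_k=(h/2)e_ke_k^T+\delta I$. At $\delta=0$ we have $\sigma^T\Phi(S_l)\sigma=(n+\sqrt n)/4$. Hence \eqref{eq:graph} holds for small $\delta>0$ whenever $\gamma^2h/2>(n+\sqrt n)/4$, that is, whenever $\gamma>\sqrt n/h$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:barrier}:}
\begin{proof}
The converse statement follows from Theorem \ref{thm:main} and Corollary \ref{cor:weights}. For the lower bound, fix $0<r<1/\kappa$. It suffices to show that $r(1+\sqrt n)\leq2$.

\textbf{A convex set of invertible matrices.} For each polyhedral norm $\nu$, the set
\begin{equation*}
\mathcal{M}_\nu=\{M\mid\nu(Mx)\leq r\nu(x)\ \ \forall x\}
\end{equation*}
is a polytope. Its vertices $M_1,M_2,\dots$ form a finite family with rate at most $r$. Hence there is a matrix $G_\nu$ with $(G_\nu,M_1G_\nu,M_2G_\nu,\dots)\in\mathcal{C}$. Define
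\begin{equation*}
\mathcal{W}=Co(\{(I-M)G_\nu\mid \nu\text{ polyhedral},\ M\in\mathcal{M}_\nu\}).
\end{equation*}
We claim that every $W\in\mathcal{W}$ is invertible. Write $W=G-Y$, where $G=\sum_k\lambda_kG_{\nu_k}$ and $Y=\sum_k\lambda_kM^{(k)}G_{\nu_k}$ are finite convex combinations with $M^{(k)}\in\mathcal{M}_{\nu_k}$. By property A, the tuples of all the $\nu_k$ can be listed over one index set, namely the Cartesian product of the vertex sets of the $\mathcal{M}_{\nu_k}$. By property B, their combination with the coefficients $\lambda_k$ belongs to $\mathcal{C}$. Its first entry is $G$, and $Y$ lies in the convex hull of its other entries. By property C, $G$ is invertible and $YG^{-1}$ has spectral radius below one. Thus $W=(I-YG^{-1})G$ is invertible.

\textbf{Matched pairs.} Call a pair $(z,\xi)$ of nonzero vectors \emph{matched} if $\xi^TWz\geq0$ for all $W\in\mathcal{W}$. The maximum of $\xi^TMx$ over $\mathcal{M}_\nu$ is $r\nu^*(\xi)\nu(x)$, and is attained at a matrix of rank one. A matched pair therefore satisfies
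\begin{equation}\label{eq:match}
\xi^TG_\nu z\geq r\,\nu^*(\xi)\,\nu(G_\nu z)>0\qquad\text{for every polyhedral norm }\nu.
\end{equation}
For $z\neq0$, the convex set $\mathcal{W}z$ does not contain the origin. By separation, $z$ is matched with some $\xi$. The same argument for $\mathcal{W}^T\xi$ shows that every $\xi\neq0$ is matched with some $z$. A pair stays matched if either vector is multiplied by a positive number, or if both change sign.

\textbf{Case 1 ($n\geq3$).} We first prove the following implication for matched pairs $(z_j,\xi_j)$:
\begin{equation}\label{eq:dep}
z_1,\dots,z_p\text{ linearly dependent}\quad\Longrightarrow\quad\xi_1,\dots,\xi_p\text{ linearly dependent}.
\end{equation}
Suppose that it fails. After discarding pairs and changing signs, $\sum_j\lambda_jz_j=0$ with all $\lambda_j>0$, while the $\xi_j$ are independent. Take $0<\delta<r$ and complete $\xi_1,(\xi_2-\xi_1)/\delta,\dots,(\xi_p-\xi_1)/\delta$ to a basis. Choose $\nu$ so that $\nu^*$ is the $\ell^1$ norm in this basis. Then $\nu^*(\xi_j)\geq1$ and $\nu^*(\xi_j-\xi_1)\leq\delta$. By \eqref{eq:match},
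\begin{equation*}
\xi_1^TG_\nu z_j\geq(r-\delta)\,\nu(G_\nu z_j)>0\qquad\text{for all }j,
\end{equation*}
which contradicts $\sum_j\lambda_jz_j=0$.

By \eqref{eq:dep} with $p=2$, matching defines a map $f([z])=[\xi]$ from the projective space of $\mathbb{R}^n$ onto itself. The matched pairs of unit vectors form a compact set, so $f$ has a compact graph and is continuous. By \eqref{eq:dep} with $p=3$, it maps collinear triples to collinear triples. It maps no projective plane into a line. Otherwise all partners of the vectors in some three-dimensional subspace would lie in a two-dimensional subspace $\Xi$. Some $z\neq0$ in the former subspace would satisfy $G_\nu z\perp\Xi$, contradicting \eqref{eq:match}.

By Lemma \ref{lem:proj}, there is an invertible matrix $T$ such that, for every $\xi\neq0$, one of the pairs $(\pm T\xi,\xi)$ is matched. Let $\nu$ be the $\ell^1$ norm and $\hat G=G_\nu T$. By \eqref{eq:match}, $\xi^T\hat G\xi$ does not vanish for $\xi\neq0$, so it has a constant sign. After replacing $T$ by $-T$ if necessary,
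\begin{equation}\label{eq:linear}
\xi^T\hat G\xi\geq r\,\|\xi\|_\infty\|\hat G\xi\|_1>0,\qquad\forall\xi\neq0.
\end{equation}
In particular $\tr\hat G>0$. Choose $k\in\{1,\dots,n\}$ uniformly at random, and then $\sigma\in\{-1,1\}^n$ uniformly subject to $\sigma_k=1$. Let $\xi=\sqrt n\,e_k+\sigma$. Then $\|\xi\|_\infty=1+\sqrt n$ and $\|\hat G\xi\|_1\geq\sigma^T\hat G\xi$. Since $\mathbb{E}[\sigma\sigma^T]=I$ and $\mathbb{E}[e_ke_k^T]=\mathbb{E}[e_k\sigma^T]=I/n$, we have
\begin{equation*}
\mathbb{E}[\xi\xi^T]=2(1+n^{-1/2})I,\qquad\mathbb{E}[\xi\sigma^T]=(1+n^{-1/2})I.
\end{equation*}
Taking expectations in \eqref{eq:linear} gives $2\tr\hat G\geq r(1+\sqrt n)\tr\hat G$, as required.

\textbf{Case 2 ($n=2$).} Suppose that $r(1+\sqrt2)>2$. Let $\xi_1,\dots,\xi_4$ be the vectors
\begin{equation*}
(1+\sqrt2,\,-1),\quad(1+\sqrt2,\,1),\quad(1,\,1+\sqrt2),\quad(-1,\,1+\sqrt2),
\end{equation*}
whose polar angles are $-\pi/8$, $\pi/8$, $3\pi/8$ and $5\pi/8$. Choose $z_j$ matched with $\xi_j$, and let $\nu$ be the $\ell^1$ norm. For $j\in\{1,2\}$ and $x=G_\nu z_j$, \eqref{eq:match} gives
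\begin{equation*}
\sqrt2\,e_1^Tx+\|x\|_1\geq\xi_j^Tx>2\|x\|_1.
\end{equation*}
Hence $|e_2^Tx|<(\sqrt2-1)e_1^Tx$, so the angle between $x$ and $e_1$ is less than $\pi/8$. In the same way, $G_\nu z_3$ and $G_\nu z_4$ make angles less than $\pi/8$ with $e_2$.

The angle within each of these two groups is thus below $\pi/4$, while the angle between vectors of different groups lies in $(\pi/4,3\pi/4)$. Comparing sines and cancelling $(\det G_\nu)^2$, we obtain
\begin{equation}\label{eq:cross}
|\det(z_1,z_2)\det(z_3,z_4)|<|\det(z_2,z_3)\det(z_4,z_1)|.
\end{equation}
The rotation by $\pi/4$ maps $\xi_1,\xi_2,\xi_3,\xi_4$ to $\xi_2,\xi_3,\xi_4,-\xi_1$. We repeat the argument with the $\ell^1$ norm of the rotated coordinates and the vectors $z_2,z_3,z_4,-z_1$. This gives the reverse of \eqref{eq:cross}, a contradiction.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
The first lemma reduces a whole stage of the tree to one number. It allows a nonsymmetric slack matrix.

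\begin{lemma}\label{lem:stage}
Let $G+G^T=I$, let $\Phi$ be given by \eqref{eq:Phi}, and let $X\geq0$ with $\tr X=1$. Let $\mathcal{S}$ be a nonempty set of symmetric $n\times n$ matrices with $0<S\leq\lambda I$ for a common $\lambda<1$. Define
\begin{equation*}
s=\inf\{\tr(XQ)\mid Q\geq S\ \ \forall S\in\mathcal{S}\},\qquad m=\sup_{S\in\mathcal{S}}4\tr(X\Phi(S)).
\end{equation*}
Then $0<s<1$ and $m\geq g(s)$. If $\mathcal{S}$ has only one element, then $m\geq g_0(s)$.
\end{lemma}
\begin{proof}
For any $S\in\mathcal{S}$ we have $0<\tr(XS)\leq s\leq\lambda$. If $\mathcal{S}=\{S\}$, then $s=\tr(XS)$, and \eqref{eq:tangent} gives $m\geq4\theta-4\theta^2(1-s)$. The choice $\theta=1/(2(1-s))$ gives $m\geq1/(1-s)=g_0(s)$.

For the general case, write $D=2G^T=I+J$, where $J$ is skew-symmetric. Let $\tilde X=DXD^T$ and $R_S=(S^{-1}-I)^{-1}>0$. Then $4\Phi(S)=D^T(I+R_S)D$, and so
\begin{equation*}
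m=1+\eta+\mu,\qquad\eta=\tr(JXJ^T)\geq0,\qquad\mu=\sup_{S\in\mathcal{S}}\tr(\tilde XR_S)\in(0,\infty).
\end{equation*}
For each $S\in\mathcal{S}$, the matrix $R_S^{1/2}\tilde XR_S^{1/2}$ is positive semidefinite with trace at most $\mu$, so it is at most $\mu I$. This means $\tilde X/\mu\leq S^{-1}-I$. Therefore $Q=(I+\tilde X/\mu)^{-1}$ dominates every $S\in\mathcal{S}$, and $s\leq\tr(XQ)$.

Let $V=X^{1/2}$ and $E=DV/\sqrt\mu$, so that $Q=(I+EE^T)^{-1}$. The matrix $(I\ \ E)^TQ\,(I\ \ E)$ is an orthogonal projection. Evaluating its quadratic form at $(x-Ey,\,y)$ gives
\begin{equation*}
x^TQx\leq\|x-Ey\|^2+\|y\|^2,\qquad\forall x,y\in\mathbb{R}^n.
\end{equation*}
Take $x=Ve_k$ and $y=\theta\sqrt\mu\,e_k$. Then $x-Ey=(1-\theta)x-\theta Jx$, and $x$ is orthogonal to $Jx$. Summing over $k=1,\dots,n$, we get
\begin{equation*}
s\leq(1-\theta)^2+\theta^2\eta+n\theta^2\mu\leq(1-\theta)^2+\theta^2b,\qquad b=n(m-1).
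\end{equation*}
The choice $\theta=1/(1+b)$ gives $s\leq b/(1+b)$. Hence $b\geq s/(1-s)$, which is $m\geq g(s)$.
\end{proof}

The second lemma is a variant of the fundamental theorem of projective geometry \cite[Chapter II]{Artin}. For $n\geq3$, that theorem states that a bijection of the projective space of $\mathbb{R}^n$ which maps collinear triples to collinear triples is induced by an invertible matrix. The variant does not assume injectivity, and is proven here for completeness.

\begin{lemma}\label{lem:proj}
Let $n\geq3$, and let $f$ be a continuous map from the projective space of $\mathbb{R}^n$ onto itself. Suppose that $f$ maps collinear triples to collinear triples and maps no plane into a line. Then $f$ is induced by an invertible matrix.
\end{lemma}
\begin{proof}
It suffices to prove that $f$ is injective. Write $pq$ for the line through two distinct points $p$ and $q$. If $f(p)\neq f(q)$, then $f$ maps $pq$ into the line $f(p)f(q)$.

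Suppose that $f(a)=f(b)$ with $a\neq b$. The set where $f\neq f(a)$ is open and nonempty, so it contains a point $y$ outside $ab$. Let $\Pi$ be the plane through $a$, $b$ and $y$, and let $\Lambda$ be the line $f(a)f(y)$. Both $ay$ and $by$ are mapped into $\Lambda$. The set $U=\{u\in\Pi\mid f(u)\notin\Lambda\}$ is nonempty, open in $\Pi$, and disjoint from these two lines.

Fix $u\in U$ and $p\in ay\setminus\{y\}$. The line $pu$ meets $by$ at a point $q$. Since $u\notin ay$, we have $q\neq y$, and so $q\notin ay$. For every $p'\in ay$ sufficiently close to $p$, the line $p'q$ meets $U$. This forces $f(p')=f(q)$, because otherwise $p'q$ would be mapped into $\Lambda$.

Thus $f$ is locally constant on the connected set $ay\setminus\{y\}$. By continuity $f(y)=f(a)$, which contradicts the choice of $y$.
\end{proof}

\end{document}
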